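\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{The Effect of the Z-Test on the Kaczmarz Method with Simple Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [{\sc Y. Jiang, G. Wu, L. Jiang}, {\em A Kaczmarz method with simple random sampling for solving large linear systems}, arXiv:2011.14693], the working row is chosen greedily from a sample of $\ell=\eta m$ of the $m$ rows, and the sample is redrawn until its squared row norms pass a Z-test with threshold $q$. We ask what this test does to the iteration, and answer the question with no assumption on the residuals.
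First, the method converges on every consistent system of full column rank if and only if $q>(1-\eta)\sqrt{\ell/(\ell-1)}$.
Second, for fixed $q>1$, the test changes the expected progress of a step by a factor of at most $O(1+K/\ell)$, where $K$ is the kurtosis of the squared row norms. When $K/\ell$ and $\eta$ tend to zero we find the exact range of the factor, which lies between $0.978$ and $1.026$ for $q=1.96$.
Third, the order $1+K/\ell$ is attained in both directions, by arbitrarily small rescalings of the equations. In the worst case the test replaces the sampling ratio $\eta$ by a ratio of order $\eta^2$. The worst-case iteration count is $\Theta(1+K/\ell^2)$ times that of the method without the test.
\end{abstract}

\section{Introduction}
\setcounter{equation}{0}

Consider a consistent linear system
\begin{equation}\label{sys}
A{\bf x}={\bf b},
\end{equation}
where $A\in\mathbb{C}^{m\times n}$ has full column rank and nonzero rows $A_{(1)},\ldots,A_{(m)}$. A step of the Kaczmarz method \cite{Kac} with working row $i$ reads
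\begin{equation}\label{step}
{\bf x}_{k+1}={\bf x}_k+\frac{{\bf b}_{(i)}-A_{(i)}{\bf x}_k}{\|A_{(i)}\|_2^2}\,(A_{(i)})^H .
\end{equation}
Strohmer and Vershynin \cite{SV} choose $i$ with probability proportional to $\|A_{(i)}\|_2^2$, which gives the randomized Kaczmarz method (RK). Bai and Wu \cite{BW} favor rows with large residuals. De Loera, Haddock and Needell \cite{DHN} take the best row of a uniform sample, and Haddock and Ma \cite{HM} refined the analysis of this sampling Kaczmarz--Motzkin method (SKM).

The method PRKS of Jiang, Wu and Jiang \cite{JWJ} adds a safeguard against unrepresentative samples. A Z-test compares the mean squared row norm of the sample with that of $A$, and a sample that fails is redrawn. The convergence result \cite[Theorem 3.4]{JWJ} does not use the test. It assumes that the sample means of the squared residuals and of the squared row norms have small relative errors, and such an assumption recurs in later work \cite{LXZ}. The theory of SKM does not cover the test either. Its extension to other sampling laws \cite[Corollary 2]{HM} requires every sample to have positive probability, whereas a failing sample has probability zero.

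This leaves a basic question. {\em Can the Z-test keep a row out of the iteration, and by how much can it change the speed of convergence?}

Statisticians know such redrawing as rejective sampling \cite{Ful} or rerandomization \cite{MR}, and it is known to distort inclusion probabilities \cite{CHL}. That literature is mainly concerned with estimators. A solver needs a different kind of bound: the residual may be concentrated on any set of rows, so the chance of meeting {\em every} set must be controlled, for every list of row norms. To our knowledge no such bound was available for this test.

Let $\ell=\eta m$ be the sample size, $q$ the threshold of the test, and $K$ the kurtosis of the squared row norms. Our results are as follows.
\begin{itemize}
\item Some matrix has a row that is never used if and only if $q\le(1-\eta)\sqrt{\ell/(\ell-1)}$. For every larger $q$ and $m\geq4\ell-3$, each row lies in at least $\binom{m-2}{\ell-2}$ passing samples, and this number is exact (Theorem \ref{exact}).
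\item For fixed $q>1$, a tested sample is at least as good as an untested one of expected size of order $\ell^2/(\ell+K)$ (Theorems \ref{kurt} and \ref{conv}). This order is best possible (Theorem \ref{sharp}).
\item If $K\ll\ell\ll m$, the test with $q=1.96$ changes the progress of a step by less than three percent (Theorem \ref{light}).
\item PRKS retains the worst-case iteration bound of SKM, up to a constant, if and only if $\ell$ is at least of order $\sqrt K$ (Corollary \ref{count}).
\end{itemize}

Section 2 recalls the two methods and reduces their comparison to one number $\beta$. Section 3 estimates $\beta$. Section 4 proves the convergence rate and the matching lower bound. Section 5 works out an example with parameters taken from \cite{JWJ}, and Section 6 concludes.

\section{The sampled Kaczmarz method with and without the Z-test}
\setcounter{equation}{0}

Let $2\le\ell<m$, $\eta=\ell/m$ and $q>0$. Put $w_i=\|A_{(i)}\|_2^2$, let $\mu$ be the mean of the $w_i$, and set $u_i=w_i-\mu$. A {\em sample} is an $\ell$-subset $\Omega$ of $\{1,\ldots,m\}$. Write
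$$
T=T(\Omega)=\sum_{i\in\Omega}u_i,\qquad V=V(\Omega)=\Big(\sum_{i\in\Omega}u_i^2\Big)^{1/2}.
$$
If $\overline w$ and $s^2$ are the mean and variance of the $w_i$ in the sample, both with divisor $\ell$, the score used in \cite{JWJ} is
\begin{equation}\label{Z}
Z=\frac{\overline w-\mu}{s/\sqrt\ell}=\frac{T}{\sqrt{V^2-T^2/\ell}} .
\end{equation}
When $s=0$ we set $Z=+\infty$, $0$ or $-\infty$ according to the sign of $T$. The sample {\em passes} if $Z<q$. The value suggested in \cite{JWJ} is $q=1.96$.

\begin{algorithm}\label{alg}
{\bf Kaczmarz method with simple random sampling (PRKS)} {\rm\cite{JWJ}}\\
{\bf Input:} $A$, ${\bf b}$, ${\bf x}_0$, $\ell$ and $q$;\\
{\bf 1.} for $k=0,1,\ldots$ do\\
{\bf 2.} Draw independent uniform samples until one passes, and call it $\Omega_k$;\\
{\bf 3.} Choose $i\in\Omega_k$ that maximizes $d_i=|{\bf b}_{(i)}-A_{(i)}{\bf x}_k|/\|A_{(i)}\|_2$;\\
{\bf 4.} Compute ${\bf x}_{k+1}$ by \eqref{step};\\
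{\bf 5.} endfor
\end{algorithm}

Results stated ``for either test'' also hold when passing means $|Z|<q$. If the test is omitted, Algorithm \ref{alg} is SKM applied to the matrix $\widehat A$ obtained by normalizing the rows of $A$. Let $\lambda=\sigma_{\min}^2(\widehat A)$.

\begin{theorem}{\rm\cite{DHN}}\label{skm}
Without the test, $\EE\|{\bf x}_k-{\bf x}\|_2^2\le(1-\lambda/m)^k\|{\bf x}_0-{\bf x}\|_2^2$.
\end{theorem}

If all rows have the same norm, every sample passes. We exclude this case and define
$$
K=\frac{m\sum_iu_i^4}{(\sum_iu_i^2)^2}\in[1,m],\qquad p=\frac{\ell-1}{m-1},\qquad c=\Big(\frac1{q^2}+\frac1\ell\Big)^{-1/2},\qquad \alpha=1-\frac1{c^2}.
$$
Neither $Z$ nor $K$ changes under an increasing affine map of the $w_i$. By \eqref{Z}, when $V>0$,
\begin{equation}\label{TV}
Z<q\iff T<cV,\qquad\qquad |Z|<q\iff|T|<cV.
\end{equation}

From now on $\Omega$ is a uniform sample, $\cZ$ is the event that it passes, and $\cH_B$ is the event that it meets the set $B$ of rows. The step \eqref{step} lowers $\|{\bf x}_k-{\bf x}\|_2^2$ by exactly $d_i^2$. Fix ${\bf x}_k\ne{\bf x}$ and put $B(t)=\{i:d_i^2>t\}$. The expected progress of a step, without and with the test, is
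\begin{equation}\label{layer}
\begin{aligned}
\Delta_0&=\EE\max_{i\in\Omega}d_i^2=\int_0^\infty\PP(\cH_{B(t)})\,dt,\\
\Delta_Z&=\EE\Big[\max_{i\in\Omega}d_i^2\,\Big|\,\cZ\Big]=\int_0^\infty\PP(\cH_{B(t)}\mid\cZ)\,dt .
\end{aligned}
\end{equation}
Define
$$
\beta=\min_{B\ne\emptyset}\PP(\cZ\mid\cH_B).
$$
Taking for $B$ the set of all rows gives $\PP(\cZ)\ge\beta$. Bayes' formula in \eqref{layer} now yields the following lemma.

\begin{lemma}\label{compare}
If $\beta>0$, then for either test Step 2 needs at most $1/\beta$ draws on average, and
$$
\beta\le\frac{\beta}{\PP(\cZ)}\le\frac{\Delta_Z}{\Delta_0}\le\frac1{\PP(\cZ)}\le\frac1\beta .
$$
\end{lemma}

Our examples use one special case. Let $A$ be diagonal and ${\bf x}_0-{\bf x}={\bf e}_1$, the first coordinate vector. The iterate does not move until a passing sample contains row 1, and then it equals ${\bf x}$. With $\pi_i=\PP(i\in\Omega\mid\cZ)$, this gives
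\begin{equation}\label{diag}
\Delta_Z/\Delta_0=\pi_1/\eta,\qquad \EE\|{\bf x}_k-{\bf x}\|_2^2=(1-\pi_1)^k .
\end{equation}

We also quote the recent solution of the Manickam--Mikl\'os--Singhi conjecture.

\begin{theorem}{\rm\cite[Theorem 1.1]{FC}, \cite[Theorem 4]{IKT}}\label{mms}
Let $r\geq1$ and $N\ge4r$. Among $N$ real numbers with nonnegative sum, at least $\binom{N-1}{r-1}$ of the $r$-subsets have nonnegative sum.
\end{theorem}

Both sources are preprints. We use Theorem \ref{mms} only for the exact constant in Theorem \ref{exact}(iii). No other theorem below depends on it.

\section{Acceptance Probabilities of the Z-Test}
\setcounter{equation}{0}

We first determine when $\beta$ can vanish, and find its least value otherwise. We then bound $\beta$ in terms of the kurtosis. Finally we treat the case of small kurtosis.

\subsection{The critical threshold}

\begin{theorem}\label{exact}
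Let $q_*=(1-\eta)\sqrt{\ell/(\ell-1)}$.
\begin{itemize}
\item[(i)] If $q\le q_*$, Algorithm \ref{alg} never uses row 1 of $A={\rm diag}(2,1,\ldots,1)$.
\item[(ii)] If $q>q_*$, then $\beta>0$ for every $A$.
\item[(iii)] If $q>q_*$ and $m\ge4\ell-3$, the minimum of $\beta$ over all $A$ with $m$ rows is $p$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) we may take $u=(m-1,-1,\ldots,-1)$. A sample containing row 1 has $T=m-\ell$ and $V^2-T^2/\ell=m^2(1-1/\ell)$. Hence $Z=q_*$ and the sample fails.

For (ii) and (iii), order the rows so that $u_1\ge\cdots\ge u_m$. Since $Z$ is not monotone in the sampled values, we work with the family
$$
\cG=\Big\{\Omega:\ T(\Omega)\le(1-p)\max_{i\in\Omega}u_i\Big\}.
$$

{\em Every member of $\cG$ passes.} This is clear if $T\le0$. Otherwise $M=\max_{i\in\Omega}u_i\ge T/(1-p)$. The other $\ell-1$ deviations from the sample mean sum to $-(M-T/\ell)$. The Cauchy--Schwarz inequality, used as in \cite{Sam}, gives
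$$
V^2-\frac{T^2}\ell\ge\frac\ell{\ell-1}\Big(M-\frac T\ell\Big)^2\ge\frac\ell{\ell-1}\Big(\frac1{1-p}-\frac1\ell\Big)^2T^2=\frac{T^2}{q_*^2},
$$
because $\frac1{1-p}-\frac1\ell=\frac{\ell-1}{\ell(1-\eta)}$. Thus $Z\le q_*<q$.

{\em For every nonempty $B$,}
\begin{equation}\label{shift}
\PP(\cG\mid\cH_B)\ge\PP(\cG\mid1\in\Omega).
\end{equation}
Indeed, $T-(1-p)\max_{i\in\Omega}u_i$ is nondecreasing in each sampled value. So $\cG$ is closed under replacing indices by larger ones. Let $B_0=\{1,\ldots,|B|\}$. The increasing bijection from the complement of $B$ to the complement of $B_0$ decreases no index. It therefore maps the members of $\cG$ that avoid $B$ injectively to members of $\cG$ that avoid $B_0$. Since $\PP(\cH_B)=\PP(\cH_{B_0})$, we get $\PP(\cG\mid\cH_B)\ge\PP(\cG\mid\cH_{B_0})$.

The event $\cH_{B_0}$ is a disjoint union of events $\{\min\Omega=a\}$ with $a\le m-\ell+1$. Take a uniform sample containing 1. Replace 1 by $a$, and replace its elements in $\{2,\ldots,a\}$ by uniformly chosen unused elements of $\{a+1,\ldots,m\}$. By symmetry the result is uniform among the samples with minimum $a$, and no index has decreased. Hence $\PP(\cG\mid\min\Omega=a)\ge\PP(\cG\mid1\in\Omega)$, which proves \eqref{shift}.

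{\em Samples containing row 1.} The numbers $z_j=-u_j-u_1/(m-1)$, $2\le j\le m$, sum to zero. If an $(\ell-1)$-set $R$ has $\sum_{j\in R}z_j\ge0$, then $T(R\cup\{1\})\le(1-p)u_1$, so $R\cup\{1\}\in\cG$. By averaging there is at least one such $R$, and (ii) follows from \eqref{shift}. If $m-1\ge4(\ell-1)$, Theorem \ref{mms} shows that these $R$ form a proportion at least $p$. Thus $\beta\ge p$.

Finally, for $A={\rm diag}(1,2,\ldots,2)$ a sample passes exactly when it contains row 1. The choice $B=\{2\}$ gives $\beta\le p$.
\end{proof}

\begin{remark}
{\rm It is essential that \eqref{Z} uses the standard deviation of the sample. With that of the population, as in the textbook Z-test, the samples containing row 1 in (i) would have score $(m-\ell)/\sqrt{\ell(m-1)}>(1-\eta)/\sqrt\eta$. At $q=1.96$ the method would then fail to converge for every $\eta\le0.17$.}
\end{remark}

\subsection{A bound in terms of the kurtosis}

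The variance formula for sampling without replacement gives $\EE T^2\le\EE V^2$. The key observation is that this inequality survives conditioning on $\cH_B$, although $T$ need no longer be centered.

\begin{lemma}\label{moment}
For every set $B$ of rows, $\EE[T^2\one_{\cH_B}]\le\EE[V^2\one_{\cH_B}]$.
\end{lemma}

\begin{proof}
Two given rows lie in $\Omega$ with probability $\eta p$. For distinct $i,j\notin B$, the probability $\zeta=\PP(i,j\in\Omega,\ \Omega\cap B=\emptyset)$ does not depend on $i,j$ and is at most $\eta p$. Put $\zeta=0$ if there is no such pair. Subtracting the contribution of the samples that avoid $B$, and using $\sum_iu_i=0$, we obtain
\begin{align*}
\EE[(T^2-V^2)\one_{\cH_B}]&=\eta p\sum_{i\ne j}u_iu_j-\zeta\sum_{i\ne j,\ i,j\notin B}u_iu_j\\
&=-\eta p\sum_iu_i^2+\zeta\sum_{i\notin B}u_i^2-\zeta\Big(\sum_{i\notin B}u_i\Big)^2\le0 .
\end{align*}
\end{proof}

We combine the lemma with a second moment argument of Paley--Zygmund type. Note that $\alpha>0$ means $q>\sqrt{\ell/(\ell-1)}$.

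\begin{theorem}\label{kurt}
Let $\alpha>0$ and $L=1+K/(\ell-1)$. For either test,
$$
\beta\ge\max\Big\{\alpha p,\ \frac{\alpha^2}{4L}\Big\}.
$$
\end{theorem}

\begin{proof}
Normalize so that $\sum_iu_i^2=1$. Then $V\le1$ and $\sum_iu_i^4=K/m$. Fix $B\neq\emptyset$. By \eqref{TV}, a sample that fails either test has $V^2\le T^2/c^2$. Lemma \ref{moment} therefore gives
\begin{equation}\label{weighted}
\EE[V^2\one_{\cZ\cap\cH_B}]\ge\EE[(V^2-T^2/c^2)\one_{\cH_B}]\ge\alpha\,\EE[V^2\one_{\cH_B}].
\end{equation}

Fix a row $j$ and list the elements of $B$, with $j$ last if $j\in B$. Suppose that the first listed element in $\Omega$ is the $a$-th. Either it is $j$, or $j$ is among the $m-a$ rows from which the other $\ell-1$ elements are uniformly drawn. So $\PP(j\in\Omega\mid\cH_B)\ge p$ for every $j$, and $\EE[V^2\mid\cH_B]\ge p$. Since $V\le1$, \eqref{weighted} gives $\PP(\cZ\mid\cH_B)\ge\alpha p$.

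For the second bound, put $g_i=\EE[V^2\mid i\in\Omega]\ge p$. Given $i\in\Omega$, the indicators of the other rows have mean $p$ and are negatively correlated. As $mp\ge\ell-1$,
\begin{equation}\label{fourth}
\EE[V^4\mid i\in\Omega]\le g_i^2+pK/m\le Lg_i^2 .
\end{equation}
Let $N=|\Omega\cap B|$, $\nu=\EE N=\eta|B|$ and
$$
W=V^2\sum_{i\in\Omega\cap B}\frac1{g_i}.
$$
Applying \eqref{weighted} to each singleton in $B$ gives $\EE[W\one_\cZ]\ge\alpha\nu$.

Given that at most three specified rows lie in $\Omega$, each other row does so with probability at most $\eta$. The conditional mean of $N$ is then at most $3+\nu$. Expanding $V^4=\sum_{j,j'\in\Omega}u_j^2u_{j'}^2$, we get $\EE[NV^4\one_{i\in\Omega}]\le(3+\nu)\EE[V^4\one_{i\in\Omega}]$. By the Cauchy--Schwarz inequality and \eqref{fourth},
$$
\EE W^2\le\sum_{i\in B}g_i^{-2}\,\EE[NV^4\one_{i\in\Omega}]\le(3+\nu)\nu L .
$$
Since $W$ vanishes outside $\cH_B$, it follows that
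$$
\PP(\cZ\cap\cH_B)\ge\frac{(\EE[W\one_\cZ])^2}{\EE W^2}\ge\frac{\alpha^2\nu}{L(3+\nu)}\ge\frac{\alpha^2}{4L}\min\{1,\nu\}\ge\frac{\alpha^2}{4L}\PP(\cH_B).
$$
\end{proof}

\subsection{Row norms with small kurtosis}

Let $\Phi$ be the standard normal distribution function. H\"oglund \cite{Hog} proved that, if $\sum_iu_i=0$ and $\sum_iu_i^2=1$, then
\begin{equation}\label{BE}
\sup_t\Big|\PP\big(T\le t\sqrt{\eta(1-\eta)}\big)-\Phi(t)\Big|\le\frac{C_0}{\sqrt{\eta(1-\eta)}}\sum_i|u_i|^3
\end{equation}
with an absolute constant $C_0$. Since $\sum_i|u_i|^3\le\sqrt{K/m}$, the right-hand side is at most $C_0\sqrt{K/(\ell(1-\eta))}$. So the normal approximation behind the test is valid when $K\ll\ell\ll m$. In this regime the test has very little effect.

\begin{theorem}\label{light}
Fix $q>1$. Along any sequence of systems and iterates with $\eta\to0$ and $K/\ell\to0$,
$$
\frac{\Phi(\sqrt{q^2-1})}{\Phi(q)}-o(1)\le\frac{\Delta_Z}{\Delta_0}\le\frac1{\Phi(q)}+o(1).
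$$
Both constants are best possible. For $q=1.96$ they are $0.9785\ldots$ and $1.0256\ldots$.
\end{theorem}

\begin{proof}
Normalize so that $\sum_iu_i^2=1$. Since $K\ge1$, we have $\ell\to\infty$ and $c\to q$. Moreover $\EE V^2=\eta$, and both ${\rm Var}(V^2)$ and $\EE\max_{i\in\Omega}u_i^4$ are at most $\eta K/m=\eta^2K/\ell$. Together with \eqref{BE}, this gives the limits in distribution
\begin{equation}\label{limits}
T/\sqrt\eta\to G,\qquad V/\sqrt\eta\to1,\qquad\max_{i\in\Omega}|u_i|/\sqrt\eta\to0,
\end{equation}
where $G$ is standard normal. Hence $\PP(\cZ)\to\Phi(q)$. By Lemma \ref{compare}, it remains to show that $\liminf\beta\ge\Phi(\sqrt{q^2-1})$.

Let $B$ attain the minimum that defines $\beta$. Let $N=|\Omega\cap B|$, and let $N'$ have the law of $N$ given $N\ge1$. Then $N'$ is stochastically at least $N$. Given that the first listed element of $B$ in the sample is the $a$-th, the remaining elements of $B$ in the sample arise in $\ell-1$ draws from $|B|-a$ marked and $m-|B|$ unmarked rows. Their number is stochastically at most $N$. Thus $N'$ is stochastically at most $N+1$, and the quantile coupling gives $N\le N'\le N+1$.

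Order $B$ and its complement uniformly at random, independently of each other and of $(N,N')$. Let $\Omega$ consist of the first $N$ elements of $B$ and the first $\ell-N$ elements of the complement. Define $\Omega'$ in the same way from $N'$. Then $\Omega$ is uniform, $\Omega'$ is uniform given $\cH_B$, and $R=\Omega\cap\Omega'$ omits at most one element of each. By \eqref{limits}, the event
$$
T(R)<\sqrt{c^2-1}\,V(R)
$$
has probability tending to $\Phi(\sqrt{q^2-1})$. Let $v=u_i$ if $\Omega'\setminus R=\{i\}$, and $v=0$ if $\Omega'=R$. On this event the Cauchy--Schwarz inequality gives
$$
T(\Omega')<\sqrt{c^2-1}\,V(R)+|v|\le c\sqrt{V(R)^2+v^2}=c\,V(\Omega'),
$$
so $\Omega'$ passes. This proves the bounds.

For sharpness, let $m$ be odd, $\ell\to\infty$ and $\eta\to0$. Fix $t$, put $y_1=t\sqrt\ell$, and let the other $y_i$ be $1$ and $-1$ equally often. Take $A$ diagonal with $w_i=1+\delta y_i$ for a small $\delta>0$. Then $K/\ell=O(1/\ell+\eta)\to0$. Given $1\in\Omega$, \eqref{BE} for the other rows shows that $Z\to(G+t)/\sqrt{1+t^2}$ in distribution. By \eqref{diag},
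$$
\Delta_Z/\Delta_0\to\Phi\big(q\sqrt{1+t^2}-t\big)/\Phi(q).
$$
The choice $t=(q^2-1)^{-1/2}$ gives the lower constant, and $t\to-\infty$ gives the upper one.
\end{proof}

\section{Convergence of the Kaczmarz Method with the Z-Test}
\setcounter{equation}{0}

\subsection{The convergence rate}

Lemma \ref{compare} transfers any lower bound on the progress of SKM to Algorithm \ref{alg}, at the cost of a factor $\beta$. The next theorem is stronger: the factor $\beta$ need only be applied to the sampling ratio.

\begin{theorem}\label{conv}
Let $\beta>0$. For either test and every set $B$ of rows,
\begin{equation}\label{hit}
\PP(\cH_B\mid\cZ)\ge1-(1-\beta\eta)^{|B|}.
\end{equation}
Thus $\Delta_Z$ is at least the expected progress of an untested sample that contains each row independently with probability $\beta\eta$. Moreover, for every nonsingular diagonal matrix $D$,
\begin{equation}\label{rate}
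\EE\|{\bf x}_k-{\bf x}\|_2^2\le\left(1-\frac{\sigma_{\min}^2(DA)}{\|DA\|_F^2+(\beta\eta)^{-1}\max_i\|(DA)_{(i)}\|_2^2}\right)^k\|{\bf x}_0-{\bf x}\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $B\ne\emptyset$ and $f=\PP(\cH_B^c)\le(1-\eta)^{|B|}$. We have $\PP(\cZ\cap\cH_B^c)\le f$ and $\PP(\cZ\cap\cH_B)\ge\beta(1-f)$. Therefore
$$
\PP(\cH_B^c\mid\cZ)\le\frac f{f+\beta(1-f)}\le\frac1{1-\beta+\beta(1-\eta)^{-|B|}}\le(1-\beta\eta)^{|B|},
$$
where the last step uses the convexity of $t\mapsto(1-t)^{-|B|}$. This is \eqref{hit}. The statement on $\Delta_Z$ follows from \eqref{layer}.

Put $v_i=\|(DA)_{(i)}\|_2^2$ and $v(B)=\sum_{i\in B}v_i$, and let $\Gamma$ be the denominator in \eqref{rate}. We have $v(B)\le\|DA\|_F^2$ and $v(B)\le|B|\max_iv_i$. Since $(1-\beta\eta)^{-|B|}\ge1+\beta\eta|B|$, \eqref{hit} gives
$$
\PP(\cH_B\mid\cZ)\ge\Big(1+\frac1{\beta\eta|B|}\Big)^{-1}\ge\frac{v(B)}\Gamma .
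$$
By \eqref{layer},
$$
\Gamma\Delta_Z\ge\sum_iv_id_i^2=\|DA({\bf x}_k-{\bf x})\|_2^2\ge\sigma_{\min}^2(DA)\|{\bf x}_k-{\bf x}\|_2^2 .
$$
Taking expectations and iterating proves \eqref{rate}.
\end{proof}

By Theorems \ref{exact} and \ref{conv}, {\em Algorithm \ref{alg} converges in mean square for every system \eqref{sys} and every ${\bf x}_0$ if and only if $q>q_*$.}

\begin{remark}
{\rm With $D=I$, the factor in \eqref{rate} is
$$
1-\frac{\sigma_{\min}^2(A)}{(1+\varepsilon)\|A\|_F^2},\qquad\varepsilon=\frac{\max_iw_i}{\beta\ell\mu}.
$$
This is a bound of the kind sought in \cite[Theorem 3.4]{JWJ}, with an explicit error term and no assumption on the residuals. With $DA=\widehat A$ and $\alpha>0$, Theorem \ref{kurt} shows that the factor is
\begin{equation}\label{normalized}
1-\frac\lambda{(1+\varepsilon)m},\qquad\varepsilon=\frac1{\beta\ell}\le\frac4{\alpha^2}\Big(\frac1\ell+\frac K{\ell(\ell-1)}\Big).
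\end{equation}}
\end{remark}

\subsection{Sharpness of the bounds}

A small $\beta$ does not by itself imply slow convergence. For the matrix that attains $\beta=p$ in Theorem \ref{exact}, $\PP(\cZ)$ is also small, and the two effects cancel. A slow example must pass a fixed fraction of all samples and yet reject almost all samples through a given row. Making that row very long does not work, because the row then inflates $s$ as well. We use rows of intermediate length instead.

\begin{theorem}\label{sharp}
For every $q>1$ there are constants $C$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $m\ge\ell_0\ell$ and $\ell\le K_0\le m$. Let $\widehat A$ have $m$ unit rows, and let $B$ be any set of at most $m/\ell$ rows. Then there are diagonal matrices $D$ arbitrarily close to $I$ such that $A=D\widehat A$ has $K\le K_0$ and, for either test,
\begin{equation}\label{slow}
\pi_i\le C\,\frac\ell{K_0}\,\eta\qquad\mbox{for all }i\in B .
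\end{equation}
The same holds, with other matrices $D$, if \eqref{slow} is replaced by $\pi_1\ge\frac{K_0}{2\ell}\,\eta$.
\end{theorem}

\begin{proof}
Put $\theta=(q^2-1)/4$. Let $j$ be the least positive integer with $\sqrt j>(q-1)/2$. Then $\sqrt j<(q+1)/2$: for $j=1$ this follows from $q>1$, and otherwise from $\sqrt j<\sqrt{j-1}+1$. Thus $(\sqrt j-q/2)^2<1/4$, that is, $j+\theta<q\sqrt j$. Choose $\ell_0\ge\max\{20,2j\}$ so that, for all $\ell\ge\ell_0$,
\begin{equation}\label{j}
j+\theta<q\sqrt{j(1-j/\ell)}\qquad\mbox{and}\qquad\alpha\ge(1-q^{-2})/2 .
\end{equation}

Let $h=\lceil m/\ell\rceil$ and $r=\lceil m/K_0\rceil$, so that $r\le h\le2m/\ell$ and $r\le2m/K_0$. Choose disjoint sets $B_1$ and $B_2$ outside $B$, of sizes $h$ and $r$, and define
\begin{equation}\label{y}
y_i=\begin{cases}1/2,&i\in B,\\ 1,&i\in B_1,\\ -Y,&i\in B_2,\\ 0,&\mbox{otherwise},\end{cases}
\qquad Y=\frac1r\Big(\frac{|B|}2+h+\frac{\theta m}\ell\Big).
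\end{equation}
Scale the rows so that $w_i=1+\delta y_i$, where $\delta>0$ is as small as we please. The mean of the $y_i$ is $-\theta/\ell$. Hence, with sums over $\Omega$,
\begin{equation}\label{Zy}
Z=\frac{\sum y_i+\theta}{\sqrt{\sum y_i^2-(\sum y_i)^2/\ell}} .
\end{equation}
Since $Y\ge1+\theta/2\ge1+2\theta/\ell$, the $r$ rows of $B_2$ have the largest $|u_i|$. Therefore
$$
K\le m\,\frac{\max_iu_i^2}{\sum_iu_i^2}\le\frac mr\le K_0 .
$$

Suppose that $\Omega$ meets $B$ and avoids $B_2$. Then $\sum y_i\ge\sum y_i^2+1/4$, and so
$$
\sum y_i+\theta\ge\sum y_i^2+\frac{q^2}4\ge q\Big(\sum y_i^2\Big)^{1/2}.
$$
By \eqref{Zy}, $Z>q$. A passing sample through $i\in B$ must thus meet $B_2$, whence
\begin{equation}\label{rare}
\PP(\{i\in\Omega\}\cap\cZ)\le r\eta p\le2\eta\ell/K_0 .
\end{equation}

On the other hand, by \eqref{j} and \eqref{Zy}, a sample made of $j$ rows of $B_1$ and $\ell-j$ rows with $y_i=0$ passes both tests. Let $m_1\le5m/\ell$ be the number of nonzero $y_i$. The probability of such a sample is
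\begin{equation}\label{prob}
\binom\ell j\prod_{a=0}^{\ell-j-1}\Big(1-\frac{m_1}{m-a}\Big)\prod_{a=0}^{j-1}\frac{h-a}{m-\ell+j-a}.
\end{equation}
Here $m-a\ge m/2$ in the first product, and $h-a\ge h/2\geq m/(2\ell)$ in the second. So
$$
\PP(\cZ)\ge(\ell/j)^j(1-10/\ell)^\ell(2\ell)^{-j}\ge2^{-20}(2j)^{-j}.
$$
Dividing \eqref{rare} by $\PP(\cZ)$ proves \eqref{slow}.

For the last statement, take $y_i=-1$ on $r$ rows, including row 1, and $y_i=0$ elsewhere. As $r\le m/2$, these rows again have the largest $|u_i|$, and $K\le K_0$. Passing samples exist by Theorem \ref{kurt}. Each contains one of the $r$ rows, since otherwise $Z=+\infty$. By symmetry $\pi_1\ge1/r\ge K_0/(2m)$.
\end{proof}

By \eqref{diag}, the factor $O(1+K/\ell)$ given by Lemma \ref{compare} and Theorem \ref{kurt} is attained in both directions. For $K_0=m$, the rows of $B$ are sampled with probability $O(\eta^2)$. The rescaling changes none of the hyperplanes, so it has no effect on the method without the test.

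\begin{corollary}\label{count}
Let $q,\ell,m,K_0$ be as in Theorem \ref{sharp}. Let $k_{1/2}$ be the first $k$ with $\EE\|{\bf x}_k-{\bf x}\|_2^2\le\frac12\|{\bf x}_0-{\bf x}\|_2^2$. For either test, the supremum of $\lambda k_{1/2}$ over all systems with $m$ rows and $K\le K_0$, and over all ${\bf x}_0$, is
$$
\Theta\big(m(1+K_0/\ell^2)\big),
$$
with constants depending only on $q$. Without the test it is $\Theta(m)$.
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{normalized}, \eqref{j}, Theorem \ref{skm} and $\lambda\le m$. For the lower bounds, apply Theorem \ref{sharp} with $\widehat A=I$ and $B=\{1\}$, so that $\lambda=1$. By \eqref{diag} and \eqref{slow}, the initial error ${\bf e}_1$ gives
$$
k_{1/2}\ge\frac1{2\pi_1}\ge\frac{mK_0}{2C\ell^2}.
$$
The initial error $(1,\ldots,1)^T$ gives $k_{1/2}\ge m/2$ with or without the test, because a step corrects at most one coordinate.
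\end{proof}

\begin{remark}
{\rm The assumption on sample means in \cite[Theorem 3.4]{JWJ} cannot be replaced by the condition that $m$ and $\ell$ be large. On matrices close to $I$, that bound would give $k_{1/2}=O(m)$. If $K_0=m$ and $\ell^2/m\to0$, the example above has $k_{1/2}/m\to\infty$, even when $\ell\to\infty$.}
\end{remark}

\section{A Numerical Example}
\setcounter{equation}{0}

The constant $C$ obtained above is crude, but the slowdown is large at practical sizes. The figures in this section are evaluated from the formulas, not simulated.

Take $q=1.96$, and take $m=300000$ and $\eta=0.001$ as in \cite[Section 5.1]{JWJ}, so that $\ell=300$. Use \eqref{y} with $\widehat A=I$, $B=\{1\}$, $h=1000$, $r=1$ and $\delta=10^{-6}$. Then $\theta=0.7104$ and $Y=1710.9$, and every row norm is within $0.1\%$ of one.

Samples made of one or two rows of $B_1$, and otherwise of rows with $y_i=0$, have $Z=1.71\ldots$ and $Z=1.92\ldots$, respectively. Both kinds pass. By \eqref{prob} with $m_1=1002$ and $j=1,2$,
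$$
\PP(\cZ)\ge\Big(1+\binom{300}2\frac{1000\cdot999}{300000^2}\Big)\Big(1-\frac{1002}{299700}\Big)^{299}>0.55 .
$$
By \eqref{rare}, $\pi_1\le\eta p/0.55<1/550000$. Table \ref{tab} lists the resulting iteration counts for ${\bf x}_0-{\bf x}={\bf e}_1$.

\begin{table}[h]
\centering
\caption{Expected number of iterations needed to reach the solution.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Method & Residual entries per step & Expected iterations\\ \hline
Algorithm \ref{alg} without the test & $300$ & $1000$\\ \hline
RK & $1$ & $<300000$\\ \hline
Algorithm \ref{alg} & $300$ & $>550000$\\ \hline
\end{tabular}
\end{table}

The test passes most samples, yet it slows the method by a factor greater than $550$. By Lemma \ref{compare} and Theorem \ref{exact}(iii), no system with these parameters has $\Delta_0/\Delta_Z$ greater than $1/p<1004$.

\section{Concluding Remarks}

The possible effect of the Z-test is governed by the ratio $K/\ell$. When this ratio and $\eta$ are small, the test with $q=1.96$ changes the progress of a step by less than three percent. When the ratio is large, the test can help or harm by a factor of order $K/\ell$. Which of the two happens depends on where the residual lies, and the test does not look at the residual. In terms of worst-case guarantees it is therefore better to omit the test. If it is kept, a sample size of order $\sqrt K$, and in particular of order $\sqrt m$, preserves the iteration bound of SKM up to a constant.

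Two constants are not determined here. One is the best constant in the slowdown of order $K/\ell$. The other is the critical threshold of the two-sided test, which the example in Theorem \ref{exact}(i) and Theorem \ref{kurt} place between $q_*$ and $q_*/(1-\eta)$.

\end{document}
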